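# Worst-case event counts in event-triggered leader-following tracking control over bounded-degree networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies how many communication events the two leader-following triggering rules of Cheng and Ugrinovskii can generate when the in-degrees and the design constants are bounded. Let $\bar M$ be the ratio of the a priori bound on the combinational states to the threshold offset. The known inter-event bounds allow at least order $\bar M$ events per agent per unit time. For general linear agents we reduce this to $\exp(O(\sqrt{\ln \bar M}))$. Planar integrators on growing undirected trees attain this bound, up to the constant in the exponent, from open sets of initial states. With $N$ followers, the long-run event rate of each agent is at most $\exp(O(\sqrt{\ln N}))$. The rule for directed graphs attains this bound in the same sense when its exponentially decaying term is omitted. With or without that term, the exponent $1/2$ in the known steady-state bound $cN^{-1/2}$ on its inter-event intervals cannot be lowered.

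## 1 Introduction

Event-triggered control is used in multi-agent systems to save communications; see the survey [1]. The saving is usually certified by a positive lower bound on the inter-event intervals. An estimate of the number of events follows by dividing the time horizon by this bound, as in [2]. However, the shortest interval may be far from typical.

For a centralized linear loop, a threshold proportional to the state gives a uniform inter-event bound [3]. In a network, the combinational state monitored by an agent [4] can pass through zero while its neighbors are far from equilibrium, and a proportional threshold can then cause Zeno behavior [5]. A constant offset in the threshold removes this defect, but the resulting inter-event bound deteriorates as the state grows [6].

Cheng and Ugrinovskii [7] proposed two rules of this kind for leader tracking by general linear agents. Their inter-event bounds are of order $1/\bar M$ and $1/\bar M^2$, where $\bar M$ compares the size of the combinational states with the offset. For the first rule they also obtained a steady-state bound of order $N^{-1/2}$, which does not depend on the tracking accuracy. These estimates leave open whether the communication cost really grows polynomially with the accuracy and the network size.

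In this paper we show that it does not, and we find its worst-case growth up to a constant in the exponent. With bounded in-degrees and design constants, each agent has at most $\exp(O(\sqrt{\ln \bar M}))$ events per unit time. For both rules we construct trees of planar integrators, growing with $\bar M$, in which one agent has $\exp(\Omega(\sqrt{\ln \bar M}))$ events. Hence no polylogarithmic bound can hold uniformly over such networks. These two results are our main contribution.

A second contribution concerns the steady state. The long-run event rate is at most $\exp(O(\sqrt{\ln N}))$. We match this bound by a periodic solution for the first rule without its decaying term. For that rule with or without the term, and for every $\beta<1/2$, we also give examples in which intervals of length $O(N^{-\beta})$ recur forever. Thus the steady-state result of [7] has the right exponent for the shortest interval, although it overestimates the rate by almost a factor $\sqrt N$.

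Other work improves inter-event guarantees by changing the triggering mechanism [8, 9]. The traffic of a given event-triggered system is analyzed in [10, 11, 12], and the effect of network size on noisy single-integrator consensus is studied in [13]. In contrast, we keep the rules of [7] and consider the worst case over networks. To our knowledge, neither a subpolynomial upper bound uniform in the network nor a matching lower bound has been published for such rules.

Section 2 recalls the two designs and Section 3 proves the upper bounds. Sections 4 and 5 give the constructions for directed and undirected graphs. Section 6 concludes.

Below, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, a prime on a vector or matrix denotes transposition, and $e_1,e_2$ is the standard basis of $\mathbb R^2$. Piecewise constant functions are right-continuous.

## 2 Problem formulation and preliminaries

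### 2.1 Communication graph

The followers $1,\dots,N$ are the nodes of an unweighted graph $\mathcal G$ with Laplacian $\mathcal L$. Node $i$ receives information from a set $N_i$ of $d_i\le d$ neighbors, where $d\ge1$. We put $g_i=1$ if node $i$ is pinned, that is, observes the leader, and $g_i=0$ otherwise. Let $G=\mathrm{diag}\{g_i\}$.

As in [7], $\mathcal G$ has a spanning tree rooted at a pinned node. Then $\mathcal L+G$ is invertible, and there is $\Theta=\mathrm{diag}\{\vartheta_i\}>0$ such that
$$\alpha=\tfrac12\lambda_{\min}\big(\Theta^{-1}(\mathcal L+G)+(\mathcal L+G)'\Theta^{-1}\big)>0 .$$

### 2.2 Problem formulation

The leader and the followers satisfy $\dot x_0=Ax_0$ and $\dot x_i=Ax_i+Bu_i$. The combinational state of agent $i$ is
$$z_i=\sum_{j\in N_i}(x_j-x_i)+g_i(x_0-x_i).$$
It is sampled at times $0=t_0^i<t_1^i<\cdots$. Let $\hat z_i$ be the latest sample and $s_i=\hat z_i-z_i$. The control $u_i=-K\hat z_i$ gives
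$$\dot z_i=Az_i+BK\Big((d_i+g_i)\hat z_i-\sum_{j\in N_i}\hat z_j\Big).\tag{1}$$
Since $\mathcal L+G$ is invertible, the vectors $z_i(0)$ can be assigned freely.

Both designs in [7] use matrices $Y,Q,R>0$ and constants $\gamma,\mu_i,\nu_i>0$ and $\sigma_i\in(0,\rho)$, with $\rho$ defined below. Write $W=YBR^{-1}B'Y$.

*Design I* [7, Theorem 1] requires $YA+A'Y-2\vartheta_{\min}W+Q\le0$ and a constant $\omega>0$ with
$$\rho=\frac{\lambda_{\min}(Q)}{\lambda_{\max}(Y)}-\max_i\mu_i-\frac{\omega\,\vartheta_{\max}\|\Theta^{-1}(\mathcal L+G)\|^2\|W\|^2}{\alpha\lambda_{\min}(Y)}>0 .$$
The gain is $K=-\alpha^{-1}R^{-1}B'Y$, and agent $i$ samples as soon as
$$\|s_i\|^2\ge\alpha\omega\big(\mu_i\vartheta_i^{-1}z_i'Yz_i+\nu_ie^{-\sigma_it}+\gamma\big).\tag{2}$$

*Design II* [7, Theorem 2] applies to undirected graphs. It requires $YA+A'Y-2\lambda_{\min}(\mathcal L+G)W+Q\le0$ and $\mu_i<1$. Here $\rho=(1-\max_i\mu_i)\lambda_{\min}(Q)/\lambda_{\max}(Y)$ and $K=-R^{-1}B'Y$. With $\varpi=\|\mathcal L+G\|\|W\|$, the rule is
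$$2\varpi\|z_i\|\|s_i\|\ge\mu_iz_i'Qz_i+\nu_ie^{-\sigma_it}+\gamma .\tag{3}$$

The *design constants* are $d$, the number $\bar\eta=\|A\|+(2d+1)\|BK\|$, the eigenvalues of $Y$ and $Q$, and $\alpha,\omega,\vartheta_i,\mu_i,\rho,\varpi$. Unless stated otherwise, $c$ and $C$ denote positive numbers that depend only on positive lower and upper bounds for these. Put
$$\bar M^2=N+\frac1\gamma\sum_{i=1}^N\Big(\|z_i(0)\|^2+\frac{\nu_i}{\rho-\sigma_i}\Big).$$

It is proved in [7] that both designs exclude Zeno behavior and satisfy
$$\sup_{t\ge0}\|z_i(t)\|\le C\bar M\sqrt\gamma,\qquad \limsup_{t\to\infty}\sum_{i=1}^N\|z_i(t)\|^2\le CN\gamma .\tag{4}$$
The inter-event intervals are at least $c/\bar M$ in Design I and $c/\bar M^2$ in Design II. For Design I, Corollary 1 of [7] also gives
$$\liminf_{k\to\infty}\,(t^i_{k+1}-t^i_k)\ge cN^{-1/2}.\tag{5}$$
The proofs remain valid when $\nu_i=0$.

Let $E_i(t,t')$ be the number of events of agent $i$ in $(t,t']$. Our problem is to determine how large $E_i$ can be, and whether (5) can be improved.

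## 3 An upper bound on the number of events

For $k\ge1$, call $J_k^i=\|z_i(t_k^i)-z_i(t_{k-1}^i)\|$ the *jump* of the event $t^i_k$. We use only one property of the triggering rule: for some $\epsilon>0$ and $\kappa\in(0,1]$, all jumps satisfy
$$J_k^i\ge\max\big\{\epsilon,\ \kappa\|z_i(t_{k-1}^i)\|,\ \kappa\|z_i(t_k^i)\|\big\}.\tag{6}$$

**Theorem 1.** *Consider a solution of (1) that satisfies (6) and has finitely many events in bounded intervals. Let $\mathcal I=(t_*,t_*+\kappa/(8\bar\eta)]$ and $M\ge1$. If $\|\dot z_j\|\le\bar\eta M\epsilon$ on $\mathcal I$ for all $j$, then every agent has at most*
$$4\exp\Big(2\sqrt{\ln(47d/\kappa)\,\ln(2M)}\Big)\tag{7}$$
*events in $\mathcal I$.*

**Remark 1.** The usual argument derives $O(M)$ events from the same speed bound. The improvement is asymptotic, and (7) is useful only when $M$ exceeds a fixed power of $47d/\kappa$.

**Remark 2.** The proof shows that repeated activity on the time scale $2^{-\ell}$ requires neighbors whose jumps are $2^\ell$ times larger. Costs $\ell_1+\ell_2+\cdots$ must therefore fit into a budget $\log_2M$. The last step adapts the classical generating-function estimate for integer partitions [14, Ch. 14].

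*Proof of Theorem 1:* Divide $\mathcal I$ into $2^\ell$ cells of generation $\ell$, each open on the left and of length $\delta=2^{-\ell}\kappa/(8\bar\eta)$. A *$J$-event* is an event with jump at least $J$. Fix $i$, $\ell$ and $J>0$. Call a cell *split* if both of its halves contain a $J$-event of agent $i$. Call it *marked* if it contains a $2^\ell J$-event of some $j\in N_i$.

We first show that a run $\mathcal R$ of consecutive unmarked cells contains at most $8/\kappa+2$ split cells.

If $j\in N_i$ has no event in $\mathcal R$, then $\hat z_j$ is constant there. Otherwise, every value of $\hat z_j$ on $\mathcal R$ is the old or the new sample of an event in $\mathcal R$. In that case (6) gives $\|\hat z_j\|\le2^\ell J/\kappa$ on $\mathcal R$.

Each split cell contains two consecutive events of agent $i$, the second of which is a $J$-event. Let $t_1<t_1'$ be such a pair in the first split cell of $\mathcal R$, and let $J_1\ge J$ be the jump at $t_1'$. By (6), $\|z_i(t_1)\|\le J_1/\kappa$. For $t\in\mathcal R$ with $t\ge t_1$, put
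$$y(t)=\max_{t_1\le\tau\le t}\|z_i(\tau)-z_i(t_1)\|.$$
Let the constant vector $v$ be the contribution to (1) of the neighbors without events in $\mathcal R$. Then
$$\|\dot z_i(t)-v\|\le\bar\eta y(t)+p,\qquad p=\frac{\bar\eta2^\ell J_1}{\kappa}=\frac{J_1}{8\delta}.$$
Since $\bar\eta(t-t_1)\le1/4$, integration gives $y(t)\le\frac43(t-t_1)(\|v\|+p)$. At $t=t_1'$ this yields $8\delta p\le\frac43\delta(\|v\|+p)$, so $\|v\|\ge5p>0$. Consequently
$$\|\dot z_i-v\|\le\tfrac13(\|v\|+p)+p\le\tfrac35\|v\|,$$
and for $t_1\le t\le t'$ in $\mathcal R$,
$$\tfrac25\|v\|(t'-t)\le\|z_i(t')-z_i(t)\|\le\tfrac85\|v\|(t'-t).\tag{8}$$

Let $t_2<t_2'$ be such a pair in another split cell of $\mathcal R$. By (8), the jumps at $t_1'$ and $t_2'$ are at most $\frac85\|v\|\delta$. By (6), both $\|z_i(t_1)\|$ and $\|z_i(t_2)\|$ are then at most $8\|v\|\delta/(5\kappa)$. The lower bound in (8) now gives $t_2-t_1\le8\delta/\kappa$, which proves the claim.

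If there are $m$ marked cells, there are at most $m+1$ maximal runs. The number of split cells is therefore at most
$$m+(m+1)(8/\kappa+2)\le11(m+1)/\kappa .\tag{9}$$

Next we derive a recursion. For integers $b,\ell\ge0$, let $F(b,\ell)-1$ be the maximum over $i$ of the number of cells of generation $\ell$ that contain a $2^{-b}M\epsilon$-event of agent $i$. Clearly $F(b,0)\le2$ and $F(b,\ell+1)\le2F(b,\ell)$.

On passing to the next generation, the count of an agent increases by its number of split cells. If $\ell\le b$, then $m+1\le dF(b-\ell,\ell)$ in (9). Thus, with $C_0=11d/\kappa$,
$$F(b,\ell+1)\le F(b,\ell)+C_0F(b-\ell,\ell).$$
If $\ell>b$, no cell is split, because $z_i$ moves by at most $\bar\eta M\epsilon\delta<2^{-b}M\epsilon$ within a cell. In this case $F(b,\ell+1)=F(b,\ell)$.

For any $\lambda>0$, induction on $\ell$, simultaneously for all $b$, now gives
$$F(b,\ell)\le2e^{\lambda b}\prod_{j=0}^{\ell-1}\big(1+\min\{1,C_0e^{-\lambda j}\}\big).$$
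The logarithm of the product is at most
$$\ln2+\frac1\lambda\int_0^\infty\ln\big(1+\min\{1,C_0e^{-x}\}\big)dx\le\ln2+\frac{1+\ln2\,\ln C_0}{\lambda}.$$
Take $b=\lceil\log_2M\rceil\le\log_2(2M)$. Every event is then a $2^{-b}M\epsilon$-event, and for large $\ell$ the events of an agent lie in distinct cells. Minimizing over $\lambda$ and using $11e^{1/\ln2}<47$ gives (7). $\square$

**Corollary 1.** *Under Design I or II, with $\nu_i\ge0$, every agent satisfies*
$$E_i(t,t+T)\le C(1+T)\exp\big(C\sqrt{\ln\bar M}\big)\quad\text{for all }t,T\ge0,\tag{10}$$
$$\limsup_{T\to\infty}\frac{E_i(0,T)}{T}\le C\exp\big(C\sqrt{\ln N}\big).\tag{11}$$

*Proof:* At an event, (2) gives $J_k^i\ge\max\{\theta\|z_i(t^i_k)\|,c\sqrt\gamma\}$ with some $\theta\ge c$. So does (3), by the arithmetic-geometric mean inequality. Since $\|z_i(t^i_{k-1})\|\le\|z_i(t^i_k)\|+J^i_k$, condition (6) holds with $\epsilon=c\sqrt\gamma$ and $\kappa=\theta/(1+\theta)$. By (1) and (4), $\|\dot z_j\|\le C\bar M\sqrt\gamma$, and Theorem 1 gives (10).

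After a sufficiently long time, the agents with finitely many events hold constant samples. By (4), all other samples and all combinational states have norm at most $C\sqrt{N\gamma}$. Hence $\|\dot z_j-v_j\|\le C\sqrt{N\gamma}$ for some constant vectors $v_j$. Boundedness of $z_j$ on a half-line forces $\|v_j\|\le C\sqrt{N\gamma}$. Theorem 1 with $M=C\sqrt N$ now gives (11). $\square$

## 4 Steady-state communications under a directed graph $\mathcal G$

In this section we examine the sharpness of (5) and (11). Let
$$A=aI_2,\qquad B=I_2,\qquad 0<a<2-\sqrt2,\qquad \beta=\log_2\frac2{2-a}.$$
Here $c$ and $C$ depend only on $a$ and $\nu/\gamma$.

**Theorem 2.** *Fix $\gamma>0$ and $\nu_i=\nu\ge0$. For all sufficiently large $N$, each statement below holds for some graph with $N$ followers and in-degrees at most $11$, some initial state and some agent $i$. The controller is given by Design I with $K=-I$ and all design constants in $[c,C]$.*

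(i) *Agent $i$ has infinitely many events, and $\liminf_k(t^i_{k+1}-t^i_k)\le CN^{-\beta}$.*

(ii) *If $\nu=0$, then $\lim_{T\to\infty}E_i(0,T)/T\ge\exp(c\sqrt{\ln N})$.*

**Remark 3.** Since $\beta\to1/2$ as $a\to2-\sqrt2$, no smaller exponent can replace $1/2$ in (5). Part (ii) matches (11) for the rule that (2) approaches as $t\to\infty$. We do not claim (ii) for $\nu>0$. Both parts use specially chosen initial states.

*Proof of Theorem 2:*

*Step 1: the graphs and the design.* Take a rooted tree in which every node receives information from its children. Each internal node is unpinned and has between $2$ and $11$ children. The leaves are pinned. Add a directed cycle of pinned nodes, and let each leaf receive information from its own node of the cycle.

Every cycle node is the root of a spanning tree. By lengthening the cycle, a tree with at most $N/2$ nodes can be completed to a graph with exactly $N$ nodes. The cycle nodes start at $z_i=0$ and stay there.

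Consider the quadratic form
$$x'(\mathcal L+G)x=\sum_i(d_i+g_i)x_i^2-\sum_i\sum_{j\in N_i}x_ix_j .$$
On the cycle, use $x_ix_j\le\frac12(x_i^2+x_j^2)$. On the other edges, use $xy\le\frac{\sqrt2}2x^2+\frac{\sqrt2}4y^2$. Give the larger weight to the child on a tree edge, and to the leaf on an edge leaving the cycle. The remaining coefficients at internal nodes, leaves and cycle nodes are at least
$$d_i\big(1-\tfrac{\sqrt2}4\big)-\tfrac{\sqrt2}2,\qquad 2-\sqrt2,\qquad 1-\tfrac{\sqrt2}4,$$
respectively. Hence the least eigenvalue $\vartheta$ of the symmetric part of $\mathcal L+G$ is at least $2-\sqrt2$. Testing with the all-ones vector gives $\vartheta\le1$. The absolute row and column sums give $\|\mathcal L+G\|^2\le22\cdot12$.

Put $q=2(2-\sqrt2-a)$ and choose
$$\Theta=\vartheta I,\quad Y=R=I,\quad Q=qI,\quad \mu_i=\frac{\vartheta q}4,\quad\omega=\frac q{2500},\quad\sigma_i=\frac q4 .$$
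Then $\alpha=1$, the Riccati inequality holds, $q/2\le\rho\le q$, and $K=-I$.

Rescale the states so that $\omega\gamma=1$. A tree node then has the dynamics and triggering rule
$$\dot z=az-D\hat z+f,\qquad \|s\|^2\ge\theta^2\|z\|^2+\epsilon(t)^2 .\tag{12}$$
Here $f$ is the sum of the samples of its children, and $D$ is their number, except that $D=2$ at a leaf. Also $\theta=q/100<0.012$, and $\epsilon(t)\ge1$ is nonincreasing. Let $\epsilon_0=\epsilon(0)$ and $\phi(t)=(e^{at}-1)/a$.

We say that a tree *realizes* a signal if, for some initial state, the signal is the sample $\hat z$ of its root for all $t\ge0$. Disjoint subtrees evolve independently.

*Step 2: constant signals.* A leaf started at a unit vector $v$ has $z=\zeta(t)v$ and $\hat z=\hat\zeta(t)v$, where $\zeta$ does not depend on $v$. The function $\zeta$ is bounded, because $\dot\zeta=a\zeta-2\hat\zeta$ and $|\hat\zeta-\zeta|\le\theta|\zeta|+\epsilon_0$.

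Two such leaves supply their parent with $f=\hat\zeta p$, where $p$ is any prescribed vector of norm at most $2$. Put $\bar z=ap/(4-2a)$. Then
$$z=\bar z+\tfrac12(1-\zeta)p$$
starts at $\bar z$ and solves $\dot z=az-2\bar z+f$. If $p$ is small, then $\|z-\bar z\|<1$ for all $t$, so the parent never samples again. Thus every small constant is realized with three nodes.

Next, a node started at $\bar z$ stays there if it has two children, each realizing $(1-a/2)\bar z$. Iterating this construction realizes any constant $\bar z$ with at most
$$C(1+\|\bar z\|)^{1/\beta}\tag{13}$$
nodes.

*Step 3: proof of (i).* Let $V$ be large and $\bar z=(V/\theta)e_2$. Take a node with two children realizing $(1-a/2)\bar z$, and start it at $\bar z+p_0e_1$. It moves along the line $z=\bar z+\xi e_1$, with $\dot\xi=a\xi-2\hat\xi$.

Suppose that its sample at time $t_k$ is $\hat\xi=(-1)^kp_k$ with $0<p_k<V$. Then
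$$\xi-\hat\xi=-(2-a)\phi(t-t_k)\hat\xi .$$
The threshold for $\|s\|$ exceeds $V$, so $\xi$ changes sign before the next event, and
$$p_k+p_{k+1}=\sqrt{V^2+\theta^2p_{k+1}^2+\epsilon(t_{k+1})^2}.\tag{14}$$
The error $\|s\|$ grows at rate $|\dot\xi|$, and the threshold at rate at most $\theta|\dot\xi|$. The crossing is therefore transversal, and $p_{k+1}$ depends continuously on $p_0$.

Put $y_k=(-1)^k\big(p_k-V/\sqrt{4-\theta^2}\big)$. If $|y_k|\le V/8$ and $V$ is large, (14) gives $p_k,p_{k+1}\in[V/3,2V/3]$. The mean value theorem then gives
$$(1-\lambda_k)y_{k+1}=y_k+r_k,\qquad \theta^2/4\le\lambda_k\le\theta^2,\qquad |r_k|\le\epsilon_0 .$$
For large $V$, a sequence that reaches an endpoint of $[-V/8,V/8]$ therefore leaves through that endpoint at the next step. So the initial values $y_0$ that lead to exit above, and those that lead to exit below, form disjoint, nonempty, relatively open sets. By connectedness, some $y_0$ never leads to exit. Fix this value.

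The sample $\hat\xi$ now alternates in sign forever, with $V/3\le|\hat\xi|\le2V/3$. Moreover,
$$(2-a)\phi(t_{k+1}-t_k)=1+p_{k+1}/p_k\ge3/2,$$
so $t_{k+1}-t_k>1/2$.

Give the root $11$ children: this node, a node realizing $-\bar z$, and nine leaves at zero. Started at zero, the root stays on the $e_1$ axis and obeys the scalar equation
$$\dot z=az-11\hat z+\hat\xi,\qquad |\hat z-z|\le\theta|z|+\epsilon_0 .$$
For $z\ge0$ we have $az-11\hat z\le-10z+11\epsilon_0$, and the symmetric bound holds for $z\le0$. Hence $|z|\le V/10$ when $V$ is large. Also, $\dot z\le-V/4$ whenever $\hat\xi<0$ and $z\ge-5\epsilon_0$, and symmetrically when $\hat\xi>0$.

Since $(V/10+5\epsilon_0)/(V/4)<1/2$, the root traverses $[-5\epsilon_0,5\epsilon_0]$ during each interval $[t_k,t_{k+1})$ with $k\ge1$. A traversal takes time at most $40\epsilon_0/V$. In this range $|s|\le1.1\epsilon_0$, so $z$ moves by at most $2.2\epsilon_0$ without an event. Each traversal therefore contains at least two events.

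By (13), the tree has at most $CV^{1/\beta}$ nodes. Taking $V=cN^\beta$ proves (i).

*Step 4: proof of (ii).* Now $\epsilon\equiv1$. Every oscillating node constructed in this step has $11$ children, and unused children are leaves at zero. Put $b=11-a$ and define $h_0$ by $\phi(h_0)=2/b$.

For a finite set $S\subset(0,2h_0)$ of odd size, let $\chi_S$ be the $2h_0$-periodic function with values $\pm1$ that starts at $1$ and changes sign on $S$ and at $2h_0$. We say that a scalar function $U$ *drives* $S$ if the solution of
$$\dot\zeta=a\zeta-11\chi_S+U,\qquad\zeta(0)=1,$$
moves strictly monotonically from the current value of $\chi_S$ to its negative between consecutive sign changes.

For $\|v\|\ge1$, choose a vector $v^\perp$ orthogonal to $v$ such that
$$4\|v\|^2=\theta^2\big(\|v^\perp\|^2+\|v\|^2\big)+1 .$$
Then $\|v^\perp\|\le2\|v\|/\theta$.

If $U$ drives $S$, a node with $f=bv^\perp+Uv$ realizes $v^\perp+\chi_Sv$. Indeed, $z=v^\perp+\zeta v$ solves (12). The expression $\|s\|^2-\theta^2\|z\|^2-1$ is a convex quadratic in $\zeta$, negative at $\zeta=\chi_S$ and zero at $\zeta=-\chi_S$. Hence the events occur exactly at the sign changes.

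We use three kinds of sets.

(a) The set $\{h_0\}$ is driven by $U=0$.

(b) Let $S=\{\tau\}$. Seek a periodic $U$ that is constant on $[0,h_0)$ and on $[h_0,2h_0)$. The endpoint conditions are
$$\int_0^\tau e^{a(\tau-t)}U\,dt=b\phi(\tau)-2,\qquad \int_\tau^{2h_0}e^{a(2h_0-t)}U\,dt=2-b\phi(2h_0-\tau).$$
This linear system for the two values of $U$ depends continuously on $\tau$. At $\tau=h_0$, its matrix is $\phi(h_0)I$ and its right side vanishes. So there is $\delta_0\in(0,h_0/2)$ such that it has a solution with $|U|\le1$ whenever $|\tau-h_0|\le\delta_0$. Since $|U|<b$, the motion is strictly monotone. This $U$ is a linear combination of $1$ and $\chi_{\{h_0\}}$.

(c) Fix an integer $L\ge1$ and put $h=3^{-L}\delta_0$. Let $S\subset[h_0,h_0+\delta_0]$ be an arithmetic progression with step $h$ and $3^\ell$ terms, where $1\le\ell\le L$. On an interval of length $l$ between sign changes, put $U=(b-2/\phi(l))\chi_S$. This function drives $S$. It is a linear combination of $1$, $\chi_S$, $\chi_{\{\min S\}}$ and $\chi_{\{\max S\}}$, with coefficients of modulus at most $C/h$. If $S_1,S_2,S_3$ are the consecutive thirds of $S$, then
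$$\chi_S=\chi_{S_1}-\chi_{S_2}+\chi_{S_3}.$$

In every case, the required $f$ is a constant plus at most five terms $\chi_{S_j}w_j$, and all these vectors have norm at most $C\|v\|/h$. Write each $w_j$ as a sum of two vectors with norms in $[1,\|w_j\|+1]$. Assign to each of these vectors a child that realizes the corresponding two-valued signal. One more child realizes the constant that remains, as in Step 2. This uses at most $11$ children.

Start from a unit vector $v$ and a progression with $3^L$ terms, and apply the construction recursively. Case (c) leads to shorter progressions and to singletons, (b) leads to (a), and (a) needs only a constant. Thus there are at most $L+2$ levels of two-valued nodes, and all required constants have norm at most $(C3^L)^{L+3}$.

By (13), the whole tree has at most $\exp(CL^2)$ nodes. Its root has $3^L+1$ events in each period $2h_0$. Taking $L=\lfloor c\sqrt{\ln N}\rfloor$ proves (ii). $\square$

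## 5 Transient communications under an undirected graph $\mathcal G$

We now show that (10) is sharp for both rules, including their decaying terms. A different construction is needed, because the threshold varies with time and each node also acts on its children.

Let $A=0$ and $B=I_2$. Fix an even integer $m\ge2$ and put
$$d=4m+1,\qquad\theta=\frac1{16m+6},\qquad T=\frac{\theta^2}{60}.$$
Let $\mathcal G$ be the complete undirected $4m$-ary tree of depth $L+1$, with every node pinned. The least eigenvalue of $\mathcal L+G$ is $1$, and the largest is at most $1/(2\theta)$.

Choose $Y=R=I$, $Q=2I$, $\sigma_i=1/2$ and $\nu_i=\nu$. In Design I take $\Theta=I$, $\mu_i=1/4$ and $\omega=4\theta^2$. In Design II take $\mu_i=\theta\varpi$. Both designs are then valid, with $K=-I$ and $3/4\le\rho\le2$. Their constants are bounded above and away from zero independently of $L$.

**Theorem 3.** *Fix $m$ and $\gamma,\nu>0$, and take either of these designs. For every $L\ge1$, there is a nonempty open set of initial states for which the root has $m^L$ events in $(0,T]$, while*
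$$\ln\bar M\le L^2\ln m+CL .$$
*Here $C$ depends only on $m$ and $\nu/\gamma$. Consequently, as $M\to\infty$, there are instances with $\bar M\le M$ in which one agent has at least*
$$\exp\big((1-o(1))\sqrt{\ln m\,\ln M}\big)$$
*events in $(0,T]$.*

**Remark 4.** For these designs, Theorem 1 applies with $47d/\kappa=47(4m+1)(16m+7)\le m^{15}$. It bounds the count by $\exp((8+o(1))\sqrt{\ln m\,\ln M})$. So the dependence on the degree is also correct, up to an absolute factor in the exponent. After rescaling, the examples have bounded initial errors and $\gamma,\nu\to0$.

**Remark 5.** Multiplying oscillations from layer to layer, as we do here and in Section 4, is analogous to depth-separation constructions for neural networks [15]. In our setting, each layer must also meet the triggering equation exactly, and it costs a factor in amplitude.

*Proof of Theorem 3:* Both rules have the form $\|s\|\ge r(\|z\|,t)$, with
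$$r(x,t)=\sqrt{\theta^2x^2+\epsilon(t)^2}\qquad\text{or}\qquad r(x,t)=\theta x+\epsilon(t)^2/x .$$
In each case $\epsilon(t)$ decreases and $\epsilon(t)^2\le\nu+\gamma$. Put $X_*=\sqrt{\nu+\gamma}/\theta$. For $x\ge X_*$, the function $r$ satisfies $\theta x\le r\le2\theta x$, is $\theta$-Lipschitz in $x$, and decreases in $t$.

Call a piecewise constant function $w:[0,T]\to\mathbb R^2$ with jump set $S$ *admissible at scale* $X\ge2X_*$ if
$$X\le\|w\|\le3X,\qquad\|w(t)-w(t^-)\|=r(\|w(t)\|,t)\quad\text{for }t\in S.$$
Its jumps have norms between $\theta X$ and $6\theta X$.

Put $h=T/(8m^L)$, $h'=h/100$ and $X_\ell=2X_*(16/h)^\ell$. Working from the root down, we assign to each node of depth $\ell$ a function $w$ admissible at scale $X_\ell$. We then show that $w$ is its sample $\hat z$.

The jump sets are chosen as follows. At the root, $S=\{3T/4+jh:0\le j<m^L\}$. If $|S|>1$, divide $S+h'$ into $m$ equal consecutive blocks, and give each block to four children. If $|S|=1$, the children are leaves and have no jumps. All these times, and their shifts by $h'$, lie in $[3T/4,T)$.

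Equation (1) at a node of scale $X$ reads $\dot z=f+\psi$. Here $f$ is the sum of the samples of the children, and
$$\psi=w_{\rm parent}-(d_i+1)w,$$
with the first term absent at the root. The function $\psi$ is known before the children are assigned. It satisfies
$$T\|\psi\|\le3(4m+3)XT\le\theta X/40 .\tag{15}$$

*Step 1: an input that produces $w$.* Let $z(0)=w(0)$ and $S=\{t_1<\dots<t_n\}$. Put $t_0=\tau_0=0$ and $\tau_j=t_j+h'$ for $j\ge1$. On $[\tau_{j-1},\tau_j)$, let $f$ be the constant that gives $z(t_j)=w(t_j)$.

Write $\Delta=w(t_j)-w(t_{j-1})$ and $l=t_j-\tau_{j-1}\in[0.99h,T]$. Assume inductively that $\|s(\tau_{j-1})\|\le\theta X/10$. If $\bar\psi$ is the mean of $\psi$ on $[\tau_{j-1},t_j]$, then
$$l\dot z-\Delta=s(\tau_{j-1})+l(\psi-\bar\psi).$$
By (15),
$$\|l\dot z-\Delta\|\le0.15\,\theta X\le0.15\|\Delta\|\quad\text{on }[\tau_{j-1},\tau_j).\tag{16}$$

For $t=t_j-\lambda l$ with $0<\lambda\le1$, integrate (16) backward from $t_j$. This gives $\|z(t)\|\ge X/2\ge X_*$ and
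$$\|s(t)\|\le(1-0.85\lambda)\|\Delta\|<(1-1.15\,\theta\lambda)\|\Delta\|\le r(\|z(t)\|,t).$$
So no event occurs before $t_j$, and admissibility gives an event at $t_j$. On $[t_j,\tau_j]$,
$$\|s\|\le1.15\cdot6\theta X/99<\theta X/10 .$$
This is below the threshold and closes the induction.

It remains to exclude further events. If $n\ge2$, put $f=0$ from $\tau_n$ on. At a leaf, $f=0$ throughout. In both cases (15) gives $\|s\|\le\theta X/8<r$ on the remaining interval.

If $n=1$, keep $f$ constant up to $T$. Then (16) continues to hold, and $T-t_1\le l/3$. Hence $\|s\|\le0.39\|\Delta\|$ after $t_1$, whereas
$$r\ge\theta\big(\|w(t_1)\|-\|s\|\big)\ge(0.5-0.39\,\theta)\|\Delta\|>0.39\|\Delta\| .$$

Thus $\hat z=w$ on $[0,T]$. The input $f$ jumps only on $S+h'$ and is constant if $n=1$. By (15) and (16), it satisfies $\|f\|\le8\theta X/h=\theta\tilde X/2$, where $\tilde X=16X/h$ is the scale of the children.

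*Step 2: children whose samples add up to $f$.* Write $f=\sum_{k=1}^mf^{(k)}$, where $f^{(k)}$ carries the jumps of $f$ in the $k$th block. Take $f^{(1)}(0)=f(0)$ and $f^{(k)}(0)=0$ for $k>1$. If $n=1$, the blocks are empty. Since the blocks are consecutive, each value of $f^{(k)}$ is a value of $f$ or a difference of two such values. Hence $\|f^{(k)}\|\le\theta\tilde X$.

For each $k$ and each coordinate $\iota\in\{1,2\}$, put
$$y=\tfrac12f^{(k)}_\iota+(-1)^k2\tilde X .$$
Define a scalar piecewise constant function $\xi$ backward in time. Start from $\xi(T)=0$, and at each point $t$ of the $k$th block set
$$\xi(t^-)=\xi(t)\mp\sqrt{r\big(\|(y(t),\xi(t))\|,t\big)^2-\big(y(t)-y(t^-)\big)^2},$$
with the minus sign exactly when $\xi(t)\ge0$.

If $|\xi(t)|\le\tilde X$, then $\tilde X\le\|(y,\xi)\|\le3\tilde X$, so $\theta\tilde X\le r\le\tilde X$. The jump of $y$ is at most $\theta\tilde X/2$, so the square root is real. The choice of sign then gives $|\xi(t^-)|\le\tilde X$.

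By induction, both functions $ye_\iota\pm\xi e_{3-\iota}$ are admissible at scale $\tilde X$, with the $k$th block as their jump set. This gives $4m$ functions, which we assign to the children. In their sum, the $\xi$ terms cancel in pairs, and the terms $(-1)^k2\tilde X$ cancel because $m$ is even. The sum is therefore $f$.

The same backward recursion with $y\equiv2X_0$ gives an admissible function for the root. Alternating Steps 1 and 2 down the tree now defines a solution of (1) that obeys the triggering rule at every node. Its root has $m^L$ events.

*Step 3: size and perturbation of the initial state.* We have $N\le(4m)^{L+2}$ and
$$\|z_i(0)\|\le3X_{L+1}=6X_*\big(128\,m^L/T\big)^{L+1}.$$
This gives the stated bound on $\ln\bar M$.

Near an event time $t_j$ of a node, its children have no events. Estimate (16) holds there whether or not the node and its parent have already updated their samples. Hence $\|s\|-r$, evaluated with the old sample, crosses zero at a rate of at least $(0.85-1.15\,\theta)\|\Delta\|/l>0$. At all other times $\|s\|<r$.

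Induction over the finitely many event times shows that these times and the samples vary continuously with the initial state, and that small perturbations create no further events. The count therefore persists on an open set.

Finally, choosing the largest $L$ with $L^2\ln m+CL\le\ln M$ gives the last assertion. $\square$

## 6 Conclusions

For bounded in-degrees and design constants, the worst-case number of events per agent per unit time under the rules of [7] is $\exp(\Theta(\sqrt{\ln\bar M}))$. The long-run rate is at most $\exp(O(\sqrt{\ln N}))$, and rule (2) with $\nu_i=0$ attains this bound up to the constant in the exponent. The exponent $1/2$ in the steady-state inter-event bound (5) cannot be lowered. Thus the shortest interval and the communication cost obey different laws.

The lower bounds concern these rules rather than all protocols, and they use fully actuated planar agents on growing networks. We have not determined the exact constants in the exponents, the corresponding lower bounds for single-input agents, or whether Theorem 2(ii) holds with $\nu_i>0$.
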